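\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\moscoTo}{\overset{\mathrm{M}}{\to}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Mosco Convergence from One or Two Moreau Envelopes on Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ba\v{c}\'ak, Montag and Steidl proved that convex lower semicontinuous functions on a Hadamard space converge in the sense of Mosco if their Moreau envelopes converge pointwise to those of the limit for every value of the parameter. We study how many values are needed, and show that there are exactly three possibilities: any one value suffices, any two values suffice but one does not, or the values must accumulate at zero. In a locally compact or finite-dimensional space, the first case occurs if geodesics can be approximately extended, and the third case occurs otherwise. The second case occurs for $L^2$-mappings into Hadamard manifolds and into geodesically complete locally finite CAT(0) complexes.

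For arbitrary Hadamard spaces we prove that one proximal mapping, together with one value of its envelope, characterizes Mosco convergence if and only if geodesics can be approximately extended. On separable spaces with this property, we obtain a complete metric for Mosco convergence which involves a single parameter.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Proximal algorithms are often run with a fixed step size, so that a convex function enters them only through one proximal mapping and one Moreau envelope. The known criteria for Mosco convergence in nonlinear spaces, by contrast, involve envelopes with arbitrarily small parameters. This paper is about the question of when one or two envelopes are enough.

We begin with the notation and the result to be improved. Let $(\HH,d)$ be a Hadamard space, and write $\Gamma_0(\HH)$ for the set of proper convex lower semicontinuous (lsc) functions $f\colon\HH\to(-\infty,+\infty]$. The \emph{Moreau envelope} and the \emph{proximal mapping} of $f\in\Gamma_0(\HH)$ with parameter $\lambda>0$ are
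\[
 f_\lambda(x):=\min_{y\in\HH}\bigl\{f(y)+\tfrac1{2\lambda}d(x,y)^2\bigr\},\qquad
 J^f_\lambda x:=\argmin_{y\in\HH}\bigl\{f(y)+\tfrac1{2\lambda}d(x,y)^2\bigr\}.
\]
We abbreviate $J_\lambda:=J^f_\lambda$, $J^n_\lambda:=J^{f_n}_\lambda$ and $f_{n,\lambda}:=(f_n)_\lambda$. A bounded sequence $\{x_n\}_n$ converges \emph{weakly} to $x$ if $x$ minimizes $\limsup_k d(\cdot,x_{n_k})$ for every subsequence. \emph{Mosco convergence} $f_n\moscoTo f$ means that, at every $x\in\HH$, we have $f(x)\le\liminf_n f_n(x_n)$ for all sequences $x_n$ converging weakly to $x$, and $f_n(y_n)\to f(x)$ for some \emph{recovery sequence} $y_n\to x$.

\begin{theorem}[\cite{bac15,BMS}]\label{thm:known}
Let $\HH$ be a Hadamard space and $f_n,f\in\Gamma_0(\HH)$. Then $f_n\moscoTo f$ if and only if $f_{n,\lambda}\to f_\lambda$ pointwise for every $\lambda>0$. In this case also $J^n_\lambda\to J_\lambda$ pointwise for every $\lambda>0$.
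\end{theorem}

In Hilbert spaces this is due to H.~Attouch \cite[Theorem 3.26]{Att}. In Hadamard spaces, the consequences of Mosco convergence were derived by K.~Kuwae and T.~Shioya \cite{KS} for nonnegative functions and by M.~Ba\v{c}\'ak \cite{bac15} in general. The converse implication is the main theorem of M.~Ba\v{c}\'ak, M.~Montag and G.~Steidl \cite[Theorem 3.2]{BMS}, who remark that a sequence of parameters $\lambda_k\downarrow0$ is enough.

Our aim is to weaken the hypothesis of this converse. The main result, Theorem~\ref{thm:main}, says that on each Hadamard space either any one parameter suffices, or any two suffice and one does not, or the parameters have to accumulate at zero. For locally compact spaces and for finite-dimensional spaces it decides completely between these cases. One parameter suffices if geodesics can be approximately extended, and otherwise even the convergence for all $\lambda\ge1$ is insufficient. Thus a single envelope does the job on Hadamard manifolds and on complete Euclidean buildings. Two parameters suffice on a class of infinite-dimensional spaces which includes $L^2$-spaces of manifold-valued and tree-valued mappings, and there the number two is optimal (Theorem~\ref{thm:L2}). For proximal mappings we find the exact condition in \emph{all} Hadamard spaces (Theorem~\ref{thm:prox}). For envelopes alone we do not have a criterion covering every infinite-dimensional space, and Theorem~\ref{thm:example} shows that extendability of geodesics is not such a criterion.

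The models for these results are linear. In $\mR^N$, one envelope characterizes the convergence of convex functions \cite[Theorem 7.37]{RW}. In Hilbert spaces, one proximal mapping together with a normalization does so \cite[Chapter 3]{Att}, and we claim no novelty in these two cases. The linear proofs rest on conjugate functions and subdifferentials. In Hadamard spaces, Ba\v{c}\'ak asked for a criterion in terms of proximal mappings \cite[Section 3.6]{bac23}, and A.~B\"erd\"ellima \cite{Ber} gave such criteria, using all $\lambda>0$ and additional hypotheses on slopes or directional derivatives. Recently, M.~Muratori and G.~Savar\'e \cite{MS} related the convergence of envelopes to that of slopes and gradient flows in general metric spaces. Their conditions on the envelopes again concern parameters tending to zero; see \cite[Theorem 4.1 and Corollary 5.1]{MS}.

For separable $\HH$, a complete metric for Mosco convergence was built in \cite[Section 4]{BMS} from the envelopes and proximal mappings along a sequence $\lambda_k\downarrow0$. In Section~\ref{sec:topo} we show when one parameter can replace this sequence.

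\section{Preliminaries on Hadamard spaces}\label{sec:prelim}

The standard facts used in this section can be found in \cite{b2014,BH}. We write $B_R(x)$ for closed balls and $s\mapsto[x,y]_s$, $s\in[0,1]$, for the geodesic from $x$ to $y$. A Hadamard space is a complete geodesic space in which
\begin{equation}\label{eq:cat}
 d\bigl(z,[x,y]_s\bigr)^2\le(1-s)d(z,x)^2+s\,d(z,y)^2-s(1-s)d(x,y)^2 .
\end{equation}
The distance between two geodesics is a convex function of $s$, the point $[x,y]_s$ depends continuously on $(x,y,s)$, and any four points satisfy
\begin{equation}\label{eq:quad}
 d(x,v)^2+d(y,w)^2\le d(x,w)^2+d(y,v)^2+2d(x,y)d(v,w).
\end{equation}
If $\HH$ is locally compact, then all closed balls are compact.

Let $f\in\Gamma_0(\HH)$. Its envelopes are convex and continuous, and $f_\lambda\uparrow f$ as $\lambda\downarrow0$. The mapping $J_\lambda$ is nonexpansive, and $d(x,J_\lambda x)$ is nondecreasing in $\lambda$. Moreover,
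\begin{equation}\label{eq:var}
 f_\lambda(x)+\tfrac1{2\lambda}d(J_\lambda x,w)^2\le f(w)+\tfrac1{2\lambda}d(x,w)^2,\qquad x,w\in\HH,
\end{equation}
and $(f_t)_{\lambda-t}=f_\lambda$ for $0<t<\lambda$; see also \cite[Section 2]{BMS}. In particular,
\begin{equation}\label{eq:semi}
 f_\lambda(x)\le f_t(y)+\tfrac1{2(\lambda-t)}d(x,y)^2,\qquad x,y\in\HH .
\end{equation}
For $p:=J_\lambda x$ and $z:=[p,x]_{t/\lambda}$ we have
\[
 f_\lambda(x)\le f_t(z)+\tfrac{d(x,z)^2}{2(\lambda-t)}\le f(p)+\tfrac{d(z,p)^2}{2t}+\tfrac{d(x,z)^2}{2(\lambda-t)}=f_\lambda(x).
\]
So equality holds throughout, which gives the familiar identities
\begin{equation}\label{eq:res}
 J_tz=p,\qquad J^{f_t}_{\lambda-t}x=z,\qquad f_\lambda(x)=f_t(z)+\tfrac{\lambda-t}{2\lambda^2}d(p,x)^2 .
\end{equation}
We need a version of the last identity for points which are only close to the geodesic.

\begin{lemma}\label{lem:key}
Let $f\in\Gamma_0(\HH)$, $0<t<\lambda$ and $x,y\in\HH$. Put $p:=J_ty$ and $e:=d\bigl(y,[p,x]_{t/\lambda}\bigr)$. Then
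\[
 f_\lambda(x)\ge f_t(y)+\frac{\lambda-t}{2\lambda^2}d(p,x)^2-\frac{e\,d(p,y)}{t}-\frac{\lambda e^2}{2t^2}.
\]
\end{lemma}

\begin{proof}
Let $\theta:=t/\lambda$, $y':=[p,x]_\theta$ and $w\in\HH$. Since $a^2-b^2\le2a(a-b)$ for real $a,b$, we have
\[
 d(y,w)^2-d(y',w)^2\le2e\,d(y,w)\le2e\,d(p,y)+\theta d(p,w)^2+e^2/\theta .
\]
We estimate $d(y',w)^2$ by \eqref{eq:cat} and insert the result into \eqref{eq:var}. This gives
\begin{align*}
 2t\bigl(f(w)-f_t(y)\bigr)&\ge d(p,w)^2-d(y,w)^2\\
 &\ge-\theta d(x,w)^2+\theta(1-\theta)d(p,x)^2-2e\,d(p,y)-e^2/\theta .
\end{align*}
Now add $\theta d(x,w)^2$, divide by $2t$ and minimize over $w$.
\end{proof}

The space $\HH$ is \emph{geodesically complete} if every nonconstant geodesic is part of a geodesic line. We say that $\HH$ has the \emph{approximate extension property} if
\begin{equation}\label{AE}\tag{AE}
 \sup_{x\in B_L(y)}d(p,x)=d(p,y)+L\qquad\text{whenever } p\ne y \text{ and } L>0 .
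\end{equation}
Geodesic completeness implies \eqref{AE}. In locally compact spaces the two are equivalent, because the supremum is attained.

We will use \eqref{AE} in the following form. Given $p,y\in\HH$ and $\theta\in(0,1)$, put $D:=d(p,y)/\theta$. Then there are points $x_k\in B_{(1-\theta)D}(y)$ with
\begin{equation}\label{eq:ext}
 d(p,x_k)\to D,\qquad d(y,x_k)\to(1-\theta)D,\qquad [p,x_k]_\theta\to y .
\end{equation}
For $p=y$ take $x_k=y$. Otherwise the first limit is provided by \eqref{AE} and the second by the triangle inequality. The third follows from \eqref{eq:cat}, which gives $d(y,[p,x_k]_\theta)^2\le\theta(1-\theta)\bigl(D^2-d(p,x_k)^2\bigr)$.

The next lemma recovers $f_t$ from data with a larger parameter. In linear spaces, its first formula is the classical fact that a convex function equals its proximal hull; compare \cite[Example 1.44]{RW}.

\begin{lemma}\label{lem:inv}
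Let $\HH$ satisfy \eqref{AE}. For $f\in\Gamma_0(\HH)$, $0<t<\lambda$ and $y\in\HH$ we have
\begin{align}
 f_t(y)&=\sup_{x\in\HH}\bigl\{f_\lambda(x)-\tfrac1{2(\lambda-t)}d(x,y)^2\bigr\},\label{eq:sup}\\
 f_t(y)&=\inf_{x\in\HH}\bigl\{f(J_\lambda x)+\tfrac1{2t}d(y,J_\lambda x)^2\bigr\}.\label{eq:inf}
\end{align}
\end{lemma}

\begin{proof}
The supremum is at most $f_t(y)$ by \eqref{eq:semi}, and the infimum is at least $f_t(y)$ by definition. Let $p:=J_ty$ and $v:=d(p,y)/t$, and take $x_k$ as in \eqref{eq:ext} with $\theta=t/\lambda$. Then $d(p,x_k)\to\lambda v$ and $d(y,x_k)\to(\lambda-t)v$. Lemma~\ref{lem:key} and \eqref{eq:semi} yield
\[
 f_\lambda(x_k)\to f_t(y)+\tfrac12(\lambda-t)v^2=f(p)+\tfrac12\lambda v^2,
\]
which proves \eqref{eq:sup}. By \eqref{eq:var},
\[
 \tfrac1{2\lambda}d(J_\lambda x_k,p)^2\le f(p)+\tfrac1{2\lambda}d(x_k,p)^2-f_\lambda(x_k)\to0 .
\]
Hence $J_\lambda x_k\to p$ and $f(J_\lambda x_k)=f_\lambda(x_k)-\frac1{2\lambda}d(x_k,J_\lambda x_k)^2\to f(p)$. This proves \eqref{eq:inf}.
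\end{proof}

By the \emph{dimension} of a space we mean the supremum of the topological dimensions of its compact subsets. We call $\HH$ \emph{locally finite-dimensional} if each point has a neighborhood of finite dimension. Such spaces need not be locally compact, as $\mR$-trees show. We use a theorem of A.~Lytchak and V.~Schroeder \cite[Theorem 1.5]{LS}, in the form stated in \cite[Section 2.2]{CL}.

\begin{theorem}\label{thm:inner}
A locally finite-dimensional Hadamard space $\HH$ with more than one point contains a dense set of points $o$ with the following property. There is a compact set $K\subset\HH\setminus\{o\}$ such that for every $p\in\HH$ some $q\in K$ satisfies $d(p,q)=d(p,o)+d(o,q)$.
\end{theorem}

It allows us to extend a whole sequence of geodesics at once. P.-E.~Caprace and A.~Lytchak use these points in a similar way to study limits of distance functions \cite[Section 4.4]{CL}.

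\begin{lemma}\label{lem:seq}
Let $\HH$ satisfy \eqref{AE} and be locally compact or locally finite-dimensional. Let $\{p_n\}_n$ be bounded, let $\UU$ be a free ultrafilter on $\mN$, and put $\varphi:=\lim_\UU d(\cdot,p_n)$. If $\varphi(y)>0$ and $L>0$, then
\[
 \sup_{x\in B_L(y)}\varphi(x)=\varphi(y)+L .
\]
\end{lemma}

\begin{proof}
If $\HH$ is locally compact, then $p:=\lim_\UU p_n$ exists and the assertion is \eqref{AE}.

Let $\HH$ be locally finite-dimensional. The function $\varphi$ is convex and $1$-Lipschitz, so only the lower bound needs proof. Fix $\eta\in(0,L/2)$ and choose $o\in B_\eta(y)$ and $K$ as in Theorem~\ref{thm:inner}. Let $q_n\in K$ correspond to $p_n$. Then $q:=\lim_\UU q_n$ satisfies $q\ne o$ and $\varphi(q)=\varphi(o)+d(o,q)$. As $\varphi$ is $1$-Lipschitz, we get $\varphi(b)=\varphi(o)+d(o,b)$ for every $b$ on the geodesic from $o$ to $q$. Fix such a point with $0<d(o,b)\le\eta$, and define $\theta\in(0,1)$ by $\frac{1-\theta}{\theta}d(o,b)=L-2\eta$. By \eqref{eq:ext} there are $x_k\in B_{L-2\eta}(b)\subset B_L(y)$ with $[o,x_k]_\theta\to b$. Convexity gives $\varphi(b)\le(1-\theta)\varphi(o)+\theta\liminf_k\varphi(x_k)$, that is,
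\[
 \liminf_{k\to\infty}\varphi(x_k)\ge\varphi(b)+L-2\eta\ge\varphi(y)+L-4\eta .
\]
Let $\eta\to0$.
\end{proof}

In infinite dimensions we will work with a different condition. For $x,y\in\HH$ let
\[
 T(y,x):=\bigl\{x'\in\HH\colon d\bigl([y,x]_s,[y,x']_s\bigr)=o(s)\text{ as }s\downarrow0\bigr\}.
\]
These are the endpoints of the geodesics which leave $y$ with the same velocity as the geodesic to $x$. In particular, $d(y,x')=d(y,x)$ for $x'\in T(y,x)$. We say that $\HH$ has \emph{property} (R) if, for all $x,y,y_n\in\HH$ and $\theta\in(0,1)$, the two conditions
\begin{equation}\label{eq:R}
 [y_n,x]_\theta\to[y,x]_\theta,\qquad \liminf_{n\to\infty}d(y_n,x')\ge d(y,x')\quad\text{for every }x'\in T(y,x)
\end{equation}
imply $y_n\to y$. In a Hilbert space the first condition alone does so. The same is true in a Hadamard manifold of any dimension, finite or infinite, since $\exp_x$ is a diffeomorphism \cite[Chapter IX]{Lang}. The second condition is there to accommodate branching geodesics; see Section~\ref{sec:inf}.

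\section{Characterization of Mosco Convergence by One or Two Envelopes}\label{sec:main}

Given $f_n,f\in\Gamma_0(\HH)$ and $\lambda>0$, consider the statements
\[
 (E_\lambda)\quad f_{n,\lambda}\to f_\lambda\ \text{pointwise},\qquad\qquad
 (P_\lambda)\quad J^n_\lambda\to J_\lambda\ \text{pointwise}.
\]
A nonempty set $\Lambda\subset(0,\infty)$ is \emph{sufficient} for $\HH$ if, for all $f_n,f\in\Gamma_0(\HH)$, the validity of $(E_\lambda)$ for every $\lambda\in\Lambda$ implies $f_n\moscoTo f$. The main theorem of \cite{BMS} says that $(0,\infty)$ is sufficient. We say that $\HH$ is of
\begin{itemize}
 \item \emph{class $1$} if every nonempty set is sufficient;
 \item \emph{class $2$} if the sufficient sets are exactly those with at least two elements;
 \item \emph{class $\infty$} if the sufficient sets are exactly those with $\inf\Lambda=0$.
\end{itemize}
Here is our main result.

\begin{theorem}\label{thm:main}
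Every Hadamard space $\HH$ is of class $1$, $2$ or $\infty$. Moreover:
\begin{itemize}
 \item[{\rm i)}] If $\HH$ fails \eqref{AE}, then it is of class $\infty$.
 \item[{\rm ii)}] If $\HH$ satisfies \eqref{AE} and is locally compact or locally finite-dimensional, then it is of class~$1$. That is, $f_{n,\lambda}\to f_\lambda$ pointwise for one $\lambda>0$ implies $f_n\moscoTo f$.
 \item[{\rm iii)}] If $\HH$ satisfies \eqref{AE} and {\rm(R)}, then it is of class $1$ or $2$. That is, $f_{n,\lambda}\to f_\lambda$ pointwise for two values of $\lambda$ implies $f_n\moscoTo f$.
\end{itemize}
\end{theorem}

The proof uses the following companion result, which needs no assumption on the space.

\begin{theorem}\label{thm:prox}
Let $\HH$ be a Hadamard space, $\lambda>0$ and $x_0\in\HH$. The following are equivalent:
\begin{itemize}
 \item[{\rm i)}] $\HH$ satisfies \eqref{AE}.
 \item[{\rm ii)}] The mapping $f\mapsto f_\lambda$ is injective on $\Gamma_0(\HH)$.
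 \item[{\rm iii)}] For all $f_n,f\in\Gamma_0(\HH)$, we have $f_n\moscoTo f$ if and only if $J^n_\lambda\to J_\lambda$ pointwise and $f_{n,\lambda}(x_0)\to f_\lambda(x_0)$.
\end{itemize}
If \eqref{AE} fails, then there are convex Lipschitz functions $f\ne g$ with $f_\mu=g_\mu$ and $J^f_\mu=J^g_\mu$ for all $\mu\ge\lambda$.
\end{theorem}

We first show that convergence passes to larger parameters in every Hadamard space. Part i) adapts the classical argument by which a proximal mapping on a Hilbert space determines its envelope up to a constant; compare \cite{Mor}.

\begin{lemma}\label{lem:up}
Let $\HH$ be a Hadamard space and $f_n,f\in\Gamma_0(\HH)$.
\begin{itemize}
 \item[{\rm i)}] If $(P_\lambda)$ holds and $f_{n,\lambda}(x_0)\to f_\lambda(x_0)$ for some $x_0$, then $(E_\lambda)$ holds.
 \item[{\rm ii)}] If $(E_t)$ and $(P_t)$ hold, then $(E_\lambda)$ holds for every $\lambda\ge t$.
 \item[{\rm iii)}] If $(E_t)$ and $(E_\mu)$ hold with $t<\mu$, then $(E_\lambda)$ holds for every $\lambda\ge\mu$, and
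 \[
  [J^n_\mu x,x]_{t/\mu}\to[J_\mu x,x]_{t/\mu}\qquad\text{for every }x\in\HH .
 \]
\end{itemize}
In particular, every set $\Lambda$ with $\inf\Lambda=0$ is sufficient.
\end{lemma}

\begin{proof}
i) Put $h_n:=f_{n,\lambda}-f_\lambda$ and let $u,w\in\HH$. By the definition of the envelopes,
\begin{align*}
 2\lambda\bigl(f_{n,\lambda}(w)-f_{n,\lambda}(u)\bigr)&\le d(w,J^n_\lambda u)^2-d(u,J^n_\lambda u)^2,\\
 2\lambda\bigl(f_\lambda(u)-f_\lambda(w)\bigr)&\le d(u,J_\lambda w)^2-d(w,J_\lambda w)^2 .
\end{align*}
Adding these inequalities and using $(P_\lambda)$ and \eqref{eq:quad}, we obtain
\[
 \limsup_{n\to\infty}\bigl(h_n(w)-h_n(u)\bigr)\le\tfrac1\lambda d(u,w)\,d(J_\lambda u,J_\lambda w)\le\tfrac1\lambda d(u,w)^2 .
\]
Summing this estimate over $N$ equal pieces of the geodesic from $u$ to $w$ improves the bound to $d(u,w)^2/(N\lambda)$. Let $N\to\infty$ and exchange $u$ and $w$ to get $h_n(w)-h_n(u)\to0$. Now take $u=x_0$.

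ii) Let $\lambda>t$, $x\in\HH$, $p:=J_\lambda x$ and $z:=[p,x]_{t/\lambda}$. By \eqref{eq:semi} and \eqref{eq:res},
\[
 f_{n,\lambda}(x)\le f_{n,t}(z)+\tfrac1{2(\lambda-t)}d(x,z)^2\to f_\lambda(x).
\]
Furthermore $p_n:=J^n_tz\to J_tz=p$, so that $[p_n,x]_{t/\lambda}\to z$. Lemma~\ref{lem:key}, applied to $f_n$ with $y=z$, gives
\[
 \liminf_{n\to\infty}f_{n,\lambda}(x)\ge f_t(z)+\tfrac{\lambda-t}{2\lambda^2}d(p,x)^2=f_\lambda(x).
\]

iii) Put $g_n:=f_{n,t}$, $g:=f_t$ and $\tau:=\mu-t$. For $x\in\HH$ and $z:=J^g_\tau x$, inequality \eqref{eq:var} yields
\[
 \tfrac1{2\tau}d(J^{g_n}_\tau x,z)^2\le g_n(z)+\tfrac1{2\tau}d(x,z)^2-f_{n,\mu}(x)\to g_\tau(x)-f_\mu(x)=0 .
\]
By \eqref{eq:res} this is the asserted convergence of points. Applying ii) to $g_n$, $g$ and the parameter $\tau$, we get $(E_\lambda)$ for $\lambda\ge\mu$.

The final statement follows from iii) and Theorem~\ref{thm:known}.
\end{proof}

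Under \eqref{AE}, one inequality also passes to smaller parameters. Indeed, apply \eqref{eq:semi} to $f_n$, let $n\to\infty$, and take the supremum over $x$. By \eqref{eq:sup} we find that
\begin{equation}\label{eq:lower}
 (E_\lambda)\quad\text{implies}\quad\liminf_{n\to\infty}f_{n,t}(y)\ge f_t(y)\quad\text{for all }t\in(0,\lambda),\ y\in\HH .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
\textit{Step 1 (Sufficiency of \eqref{AE}).}
By \eqref{eq:sup}, the function $f_\lambda$ determines $f_t$ for all $t<\lambda$, and hence it determines $f$. This proves ii).

One implication in iii) is part of Theorem~\ref{thm:known}. For the other, Lemma~\ref{lem:up}~i) gives $(E_\lambda)$. Together with $(P_\lambda)$ this shows that $f_n(J^n_\lambda x)\to f(J_\lambda x)$ for every $x$. Therefore, for $t<\lambda$ and $x,y\in\HH$,
\[
 f_{n,t}(y)\le f_n(J^n_\lambda x)+\tfrac1{2t}d(y,J^n_\lambda x)^2\to f(J_\lambda x)+\tfrac1{2t}d(y,J_\lambda x)^2 .
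\]
By \eqref{eq:inf} we get $\limsup_nf_{n,t}(y)\le f_t(y)$. In view of \eqref{eq:lower}, the statement $(E_t)$ holds for all $t$ in the sufficient set $(0,\lambda)$.

\textit{Step 2 (Necessity of \eqref{AE}).}
It is enough to construct $f$ and $g$ as in the last sentence of the theorem. They violate ii). They also violate iii) with $f_n:=g$, since $f_n\moscoTo f$ would force $g_t=f_t$ for all $t>0$. Because of the scaling relations
\begin{equation}\label{eq:scale}
 (cf)_\mu=c\,f_{c\mu},\qquad J^{cf}_\mu=J^f_{c\mu},\qquad c>0,
\end{equation}
we may assume $\lambda=1$.

Suppose that $p\ne y$ and $L,\eta>0$ are such that
\begin{equation}\label{eq:fail}
 d(p,x)\le d(p,y)+L-\eta\qquad\text{for all }x\in B_L(y).
\end{equation}
Choose $\varepsilon\in(0,\frac12)$ so small that $C:=L/(1+2\varepsilon)$ satisfies $C(1-2\varepsilon)>L-\eta$. Then choose $0<\delta<\min\{C\varepsilon,d(p,y)\}$ and define
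\[
 f:=C\,d(p,\cdot)+C\varepsilon\,d(y,\cdot),\qquad g:=C\,d(p,\cdot)+C\varepsilon\max\{d(y,\cdot),\delta\}.
\]
We claim that the range of $J^f_1$ misses $B_\delta(y)$. Assume that $z:=J^f_1x\in B_\delta(y)$, and put $D:=d(x,z)$ and $a:=d(p,z)>0$. Inequality \eqref{eq:var} with $w=x$ gives $D^2\le f(x)-f(z)\le C(1+\varepsilon)D$. Hence $d(x,y)\le D+\delta\le L$. The same inequality with $w=p$ gives
\[
 d(p,x)^2\ge D^2+a^2+2\bigl(f(z)-f(p)\bigr)\ge D^2+a^2+2C(1-\varepsilon)a .
\]
Since $d(p,x)\le D+a$, it follows first that $D\ge C(1-\varepsilon)$, and then that
\[
 d(p,x)\ge a+C(1-\varepsilon)\ge d(p,y)+C(1-2\varepsilon).
\]
This contradicts \eqref{eq:fail} and proves the claim.

By \eqref{eq:res}, the range of $J^f_\mu$ misses $B_\delta(y)$ for all $\mu\ge1$. We have $g\ge f$ with equality outside $B_\delta(y)$, so $g_\mu=f_\mu$ and $J^g_\mu=J^f_\mu$ for these $\mu$. However, $g(y)>f(y)$.
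\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1 (Three classes).}
Supersets of sufficient sets are sufficient, and by \eqref{eq:scale} so are their positive multiples. By Lemma~\ref{lem:up}, all sets with infimum zero are sufficient. If $\HH$ is not of class $\infty$, then some set with positive infimum is sufficient, and hence so is every half-line $[\mu,\infty)$. By Lemma~\ref{lem:up}~iii), every set with two elements is then sufficient. Finally, either all singletons are sufficient or none is, so $\HH$ is of class $1$ or $2$.

If \eqref{AE} fails, then $[1,\infty)$ is not sufficient, as the sequence $f_n:=g$ from the previous proof shows. This proves i).

\textit{Step 2 (Boundedness of proximal points).}
Assume $(E_\lambda)$. We show that $\{J^n_ty\}_n$ is bounded for all $t\le\lambda$ and $y\in\HH$. The closed sets $\{x\colon\sup_n|f_{n,\lambda}(x)|\le C\}$, $C\in\mN$, cover $\HH$. By Baire's theorem one of them contains a ball $B_R(x_0)$ with $R>0$. Put $D_n:=d(x_0,J^n_\lambda x_0)$. If $D_n>R$, let $u_n$ be the point at distance $R$ from $x_0$ on the geodesic to $J^n_\lambda x_0$. Then
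\[
 2C\ge f_{n,\lambda}(x_0)-f_{n,\lambda}(u_n)\ge\frac{D_n^2-(D_n-R)^2}{2\lambda}\ge\frac{RD_n}{2\lambda}.
\]
Thus $\{D_n\}_n$ is bounded, and $d(y,J^n_ty)\le d(y,J^n_\lambda y)\le D_n+2d(x_0,y)$.

\textit{Step 3 (One parameter).}
Let $\HH$ be as in ii) and assume $(E_\lambda)$. Fix $t<\lambda$ and $y\in\HH$. Since $(0,\lambda)$ is sufficient and \eqref{eq:lower} holds, we only have to prove that
\[
 \alpha:=\limsup_{n\to\infty}f_{n,t}(y)\le f_t(y).
\]
Choose a free ultrafilter $\UU$ with $\lim_\UU f_{n,t}(y)=\alpha$. The points $p_n:=J^n_ty$ are bounded by Step~2. Put
\[
 \varphi:=\lim_\UU d(\cdot,p_n),\qquad v:=\varphi(y)/t,\qquad L:=(\lambda-t)v,\qquad\theta:=t/\lambda .
\]
There are $x_k\in B_L(y)$ with $\varphi(x_k)\to\lambda v$. This is Lemma~\ref{lem:seq} if $v>0$, and for $v=0$ we take $x_k=y$. By \eqref{eq:cat}, the numbers $e_k:=\lim_\UU d(y,[p_n,x_k]_\theta)$ satisfy
\[
 e_k^2\le(1-\theta)t^2v^2+\theta L^2-\theta(1-\theta)\varphi(x_k)^2=\theta(1-\theta)\bigl(\lambda^2v^2-\varphi(x_k)^2\bigr)\to0 .
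\]
Apply Lemma~\ref{lem:key} to $f_n$, $x_k$ and $y$, and pass to the limit in $n$ along $\UU$. With $(E_\lambda)$ and \eqref{eq:semi} we obtain
\[
 \alpha+\frac{\lambda-t}{2\lambda^2}\varphi(x_k)^2-e_kv-\frac{\lambda e_k^2}{2t^2}\le f_\lambda(x_k)\le f_t(y)+\frac{\lambda-t}2v^2 .
\]
Letting $k\to\infty$ gives $\alpha\le f_t(y)$. This proves ii).

\textit{Step 4 (Two parameters).}
Let $\HH$ be as in iii), and assume $(E_t)$ and $(E_\mu)$ with $t<\mu$. By Theorem~\ref{thm:prox} it is enough to prove $(P_\mu)$. Fix $x\in\HH$ and put $y:=J_\mu x$ and $y_n:=J^n_\mu x$. We verify \eqref{eq:R} with $\theta=t/\mu$. The first condition holds by Lemma~\ref{lem:up}~iii). It implies $d(x,y_n)\to d(x,y)$, and then $(E_\mu)$ implies $f_n(y_n)\to f(y)$.

Let $x'\in T(y,x)$ and $w\in\HH$. By \eqref{eq:res} we have $J_{s\mu}[y,x]_s=y$ for $s\in(0,1)$. Hence \eqref{eq:var} and \eqref{eq:cat} give, as $s\downarrow0$,
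\begin{align*}
 2s\mu\bigl(f(w)-f(y)\bigr)&\ge d(y,w)^2-d\bigl([y,x]_s,w\bigr)^2\\
 &=d(y,w)^2-d\bigl([y,x']_s,w\bigr)^2+o(s)\\
 &\ge s(1-s)d(y,x')^2-s\,d(x',w)^2+o(s).
\end{align*}
Dividing by $s$ and letting $s\downarrow0$, we see that $J_\mu x'=y$. Consequently,
\[
 \tfrac1{2\mu}d(y_n,x')^2\ge f_{n,\mu}(x')-f_n(y_n)\to f_\mu(x')-f(y)=\tfrac1{2\mu}d(y,x')^2 .
\]
This is the second condition in \eqref{eq:R}. Property (R) now gives $y_n\to y$.
\end{proof}

Parts i) and ii) of Theorem~\ref{thm:main} take a particularly simple form in the locally compact case.

\begin{corollary}
For a locally compact Hadamard space $\HH$, the following are equivalent:
\begin{itemize}
 \item[{\rm i)}] $\HH$ is geodesically complete.
 \item[{\rm ii)}] For $f_n,f\in\Gamma_0(\HH)$, pointwise convergence $f_{n,1}\to f_1$ implies $f_n\moscoTo f$.
 \item[{\rm iii)}] For $f_n,f\in\Gamma_0(\HH)$, pointwise convergence $f_{n,\lambda}\to f_\lambda$ for all $\lambda\ge1$ implies $f_n\moscoTo f$.
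\end{itemize}
\end{corollary}

\begin{remark}
Without \eqref{AE}, proximal mappings still characterize Mosco convergence if the parameters accumulate at zero. Suppose that $(P_\lambda)$ holds on a set $\Lambda$ with $\inf\Lambda=0$, and that $f_{n,\mu}(x_0)\to f_\mu(x_0)$ for one $\mu\in\Lambda$ and one $x_0$. For $t\in\Lambda$ with $t<\mu$, put $c_n:=f_{n,t}(x_0)-f_t(x_0)$. By Lemma~\ref{lem:up}~i) and ii), the functions $f_n-c_n$ satisfy $(E_t)$ and $(E_\mu)$. Hence $c_n\to0$, and the functions $f_n$ satisfy $(E_t)$. It follows that $f_n\moscoTo f$.
\end{remark}

\section{Infinite-dimensional spaces}\label{sec:inf}

We now show that class $2$ occurs, and that geodesic completeness does not exclude class $\infty$.

Let $(M,d_M)$ be a locally compact geodesically complete Hadamard space. We assume:
\begin{itemize}
 \item[(B)] For each $m\in M$ there is $\varepsilon>0$ such that any two geodesics of the same length at most $\varepsilon$ which leave $m$ at angle zero coincide.
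\end{itemize}
This holds in Hadamard manifolds. It also holds in locally finite piecewise Euclidean complexes, such as locally finite trees and Euclidean buildings, since their small balls are balls in Euclidean cones \cite[Theorem I.7.39]{BH}. For a complete probability space $(\Omega,\mathcal A,P)$, the square-integrable mappings $\Omega\to M$ form a Hadamard space $L^2(\Omega,M)$ with the metric $d(u,w)^2=\int d_M(u,w)^2\,dP$. Its geodesics are formed pointwise \cite[Section 1.2]{b2014}.

\begin{theorem}\label{thm:L2}
For $M$ as above, $L^2(\Omega,M)$ satisfies \eqref{AE} and {\rm(R)}. Hence any two Moreau envelopes characterize Mosco convergence on this space. If $M$ is not a point, then $L^2([0,1],M)$ is of class~$2$.
\end{theorem}

The proof uses three known results.
\begin{itemize}
 \item[(a)] The space of directions at $m\in M$ is a geodesically complete CAT(1) space, and each of its elements is the direction of a geodesic \cite[Section 5]{LN}.
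 \item[(b)] If $G\subset\Omega\times M$ is measurable for the product of $\mathcal A$ and the Borel $\sigma$-algebra, then its projection to $\Omega$ is measurable, and $G$ has a measurable selection over this projection \cite[Theorems III.22 and III.23]{CV}.
 \item[(c)] A bounded sequence in $L^2(\Omega,M)$ has a subsequence $\{y_n\}_n$ which generates a Young measure \cite{Val}. This is a measurable family $\{\nu_\omega\}_\omega$ of Borel probability measures on $M$ such that
 \[
  \int h\bigl(\omega,y_n(\omega)\bigr)\,dP(\omega)\to\iint h(\omega,p)\,d\nu_\omega(p)\,dP(\omega)
 \]
 whenever $h\ge0$ is measurable in $\omega$ and continuous in $p$, and the integrands on the left are uniformly integrable.
\end{itemize}
The geometric part of the proof is the following lemma.

\begin{lemma}\label{lem:branch}
Let $x,y\in M$ and $\theta\in(0,1)$. Let $\nu\ne\delta_y$ be a Borel probability measure on $M$ with $[p,x]_\theta=[y,x]_\theta$ for all $p\in\supp\nu$. Then some $q\in T(y,x)$ satisfies
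\[
 \int d_M(q,p)^2\,d\nu(p)<d_M(x,y)^2 .
\]
\end{lemma}

\begin{proof}
Every $p\in\supp\nu$ has distance $D:=d_M(x,y)$ from $x$, and $D>0$ because $\nu\ne\delta_y$. By continuity, there is a smallest $\sigma\in[0,\theta]$ such that $[p,x]_\sigma=[y,x]_\sigma$ for all $p\in\supp\nu$. Again $\sigma>0$ because $\nu\ne\delta_y$. The point $m:=[y,x]_\sigma$ has distance $\sigma D$ from $y$ and from each $p\in\supp\nu$. By (B) and the minimality of $\sigma$, some $p_0\in\supp\nu$ satisfies $\beta:=\angle_m(y,p_0)>0$.

There is a direction at $m$ which makes the angle $\pi$ with the direction of $y$ and the angle $\pi-\beta$ with the direction of $p_0$. If $\beta=\pi$, take the direction of $p_0$ itself. Otherwise use (a) to extend the geodesic from the direction of $y$ through that of $p_0$ to length $\pi$. Let $q$ be the endpoint of a geodesic of length $(1-\sigma)D$ leaving $m$ in the direction so obtained.

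Then $m=[y,q]_\sigma$, so that $[y,q]_s=[y,x]_s$ for $s\le\sigma$, and $q\in T(y,x)$. For $p\in\supp\nu$ we have $d_M(q,p)\le d_M(q,m)+d_M(m,p)=D$. At $p_0$ the inequality is strict, since $\angle_m(q,p_0)<\pi$. It is therefore strict on a set of positive $\nu$-measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
\textit{Step 1 (Property \eqref{AE}).}
Let $p,y\in L^2(\Omega,M)$ and $\theta\in(0,1)$. By geodesic completeness of $M$ and (b), there is a measurable $x$ with $[p(\omega),x(\omega)]_\theta=y(\omega)$ for all $\omega$. As $d_M(p,x)=d_M(p,y)/\theta$, we have $x\in L^2(\Omega,M)$. So geodesics extend to any length.

\textit{Step 2 (Property {\rm(R)}).}
Let $x,y,y_n\in L^2(\Omega,M)$ satisfy \eqref{eq:R}. These conditions pass to subsequences, so it suffices to find a subsequence converging to $y$. The functions
\[
 d_M(x,y_n)=\tfrac1{1-\theta}\,d_M\bigl(x,[y_n,x]_\theta\bigr)
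\]
converge in $L^2(\Omega)$ to $D:=d_M(x,y)$. Hence $\{d_M(u,y_n)^2\}_n$ is uniformly integrable for each $u\in L^2(\Omega,M)$. Pass to a subsequence as in (c). The choice
\[
 h(\omega,p):=\min\bigl\{1,\,d_M\bigl([p,x(\omega)]_\theta,[y(\omega),x(\omega)]_\theta\bigr)\bigr\}
\]
shows, after discarding a null set, that $[p,x(\omega)]_\theta=[y(\omega),x(\omega)]_\theta$ for all $\omega$ and all $p\in\supp\nu_\omega$. Consider
\[
 G:=\Bigl\{(\omega,q)\colon q\in T\bigl(y(\omega),x(\omega)\bigr),\ \int d_M(q,p)^2\,d\nu_\omega(p)<D(\omega)^2\Bigr\}.
\]
This set is measurable. Indeed, the integral is measurable in $\omega$ and continuous in $q$. The same is true of $s^{-1}d_M([y(\omega),x(\omega)]_s,[y(\omega),q]_s)$, which is monotone in $s$, so its limit can be taken along a sequence.

Let $A$ be the projection of $G$ to $\Omega$. Let $x'$ be a measurable selection of $G$ on $A$, and put $x':=x$ outside $A$. Then $d_M(y,x')=D$, so $x'\in L^2(\Omega,M)$. Since $s^{-1}d_M([y,x]_s,[y,x']_s)\le2D$, dominated convergence gives $x'\in T(y,x)$. If $P(A)>0$, then
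\[
 \lim_{n\to\infty}d(y_n,x')^2=\iint d_M\bigl(x'(\omega),p\bigr)^2\,d\nu_\omega(p)\,dP(\omega)<\int D^2\,dP=d(y,x')^2,
\]
contrary to \eqref{eq:R}. Thus $P(A)=0$, and Lemma~\ref{lem:branch} shows that $\nu_\omega=\delta_{y(\omega)}$ almost everywhere. Applying (c) to $h(\omega,p):=d_M(y(\omega),p)^2$, we conclude that $y_n\to y$.

\textit{Step 3 (One parameter is not enough).}
Let $\Omega=[0,1]$, and regard a point $o\in M$ as a constant mapping. Let $A_n$ be the set of numbers whose $n$-th binary digit is $0$. Put $f_n(u):=0$ if $u=o$ almost everywhere on $A_n$, and $f_n(u):=+\infty$ otherwise. With $f:=\frac12d(\cdot,o)^2$ we have
\[
 f_{n,1}(u)=\tfrac12\int_{A_n}d_M\bigl(u(\omega),o\bigr)^2\,d\omega\to\tfrac14d(u,o)^2=f_1(u).
\]
The functions $f_n$ take only the values $0$ and $+\infty$, so there is no recovery sequence at any $u\ne o$. Hence $\{1\}$ is not sufficient, and Theorem~\ref{thm:main} finishes the proof.
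\end{proof}

The next result shows that the hypotheses accompanying \eqref{AE} in parts ii) and iii) of Theorem~\ref{thm:main} cannot simply be dropped. The device of making a space geodesically complete by attaching lines or half-lines is well known; see \cite[Example 4.2]{LN}.

\begin{theorem}\label{thm:example}
There is a geodesically complete Hadamard space of class $\infty$.
\end{theorem}

\begin{proof}
Let $\HH$ be obtained from the half-space $X:=[0,\infty)\times\ell^2$ by attaching a half-line at each point of $\{0\}\times\ell^2$. This space is complete. It is CAT(0) by the gluing theorem \cite[Theorem II.11.1]{BH}, since any three points lie in the union of $X$ and three half-lines. A geodesic which reaches the boundary of $X$ continues along the half-line attached there, and a geodesic which runs down a half-line continues into $X$. So $\HH$ is geodesically complete.

For $s,r\ge0$ and $k\in\mR$ put
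\[
 F(s,k):=\max\{0,\,1-s,\,2-2s-k\},\qquad\Phi(r):=\min\{F(s,k)\colon s\ge0,\ s^2+k^2\le r^2\}.
\]
Both functions are convex and continuous. They satisfy $F(s,k)\ge(1-s)_+$ and $\Phi(s)\ge(1-s)_+$, and $F(s,0)=\Phi(s)=0$ for $s\ge1$. Writing $h_n$ for the $n$-th coordinate of $h\in\ell^2$, define
\[
 f_n(s,h):=F(s,h_n),\qquad f(s,h):=\Phi(s)
\]
on $X$, and $f_n:=f:=+\infty$ on $\HH\setminus X$. These functions belong to $\Gamma_0(\HH)$. We claim that $(E_\lambda)$ holds for every $\lambda\ge1$.

Let first $x=(s,h)\in X$. Then $f_{n,\lambda}(x)=F_\lambda(s,h_n)\to F_\lambda(s,0)$ and $f_\lambda(x)=\Phi_\lambda(s)$. Both $F_\lambda(s,0)$ and $\Phi_\lambda(s)$ are at least
\[
 \min_{\sigma\ge0}\bigl\{(1-\sigma)_++\tfrac1{2\lambda}(\sigma-s)^2\bigr\}=\tfrac1{2\lambda}(1-s)_+^2,
\]
where the equality uses $1-s\le\lambda$. Testing with $\sigma=\max\{s,1\}$ shows that both equal this value.

Let now $x$ lie at height $a$ on the half-line attached at $(0,h)$. Since $F$ is $1$-Lipschitz in $k$ and $h_n\to0$, we have
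\begin{align*}
 f_{n,\lambda}(x)&=\inf_{s\ge0,\,k\in\mR}\Bigl\{F(s,k+h_n)+\tfrac1{2\lambda}\bigl(a+\sqrt{s^2+k^2}\bigr)^2\Bigr\}\\
 &\to\inf_{r\ge0}\bigl\{\Phi(r)+\tfrac1{2\lambda}(a+r)^2\bigr\}=f_\lambda(x).
\end{align*}
This proves the claim.

On the other hand, every sequence $y_n\to(\frac12,0)$ satisfies $\liminf_nf_n(y_n)\ge F(\frac12,0)=1$, whereas $f(\frac12,0)=\Phi(\frac12)\le F(\frac25,\frac3{10})=\frac9{10}$. Hence $[1,\infty)$ is not sufficient, and $\HH$ is of class $\infty$ by Theorem~\ref{thm:main}.
\end{proof}

\section{Topology of Mosco convergence with one parameter}\label{sec:topo}

Let $\HH$ be a separable Hadamard space with a dense sequence $\{x_l\}_{l\ge1}$, and fix $\lambda>0$. For $f,g\in\Gamma_0(\HH)$ put
\[
 \rho(f,g):=|f_\lambda(x_1)-g_\lambda(x_1)|+\sum_{l=1}^\infty2^{-l}\min\bigl\{1,\,d(J^f_\lambda x_l,J^g_\lambda x_l)\bigr\}.
\]
This is a one-parameter version of the metric in \cite[Section 4]{BMS}. As there, the limit of a Cauchy sequence will be found as a $\Gamma$-limit.

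\begin{theorem}
The pseudometric $\rho$ is a metric if and only if $\HH$ satisfies \eqref{AE}. In that case it is complete, and $\rho(f_n,f)\to0$ is equivalent to $f_n\moscoTo f$.
\end{theorem}

\begin{proof}
If \eqref{AE} fails, then Theorem~\ref{thm:prox} provides $f\ne g$ with $\rho(f,g)=0$. Assume \eqref{AE}. Proximal mappings are nonexpansive, so $\rho(f_n,f)\to0$ means that $(P_\lambda)$ holds and $f_{n,\lambda}(x_1)\to f_\lambda(x_1)$. By Theorem~\ref{thm:prox} this is Mosco convergence. If $\rho(f,g)=0$, then $f_\lambda=g_\lambda$ by Lemma~\ref{lem:up}~i), and so $f=g$ by Theorem~\ref{thm:prox}.

Let $\{f_n\}_n$ be a Cauchy sequence. Then $f_{n,\lambda}(x_1)$ converges in $\mR$, and $J^n_\lambda$ converges pointwise to a mapping $S\colon\HH\to\HH$. Consider the upper $\Gamma$-limit
\[
 f(y):=\inf\Bigl\{\limsup_{n\to\infty}f_n(y_n)\colon y_n\to y\Bigr\}.
\]
It does not take the value $-\infty$, since $f_n\ge f_{n,\lambda}(x_1)-\frac1{2\lambda}d(x_1,\cdot)^2$. Like every upper $\Gamma$-limit it is lsc \cite[Proposition 6.8]{DM}, and it is convex because geodesics depend continuously on their endpoints. For $x\in\HH$ and $y_n\to y$ we have
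\[
 f_n(J^n_\lambda x)+\tfrac1{2\lambda}d(x,J^n_\lambda x)^2=f_{n,\lambda}(x)\le f_n(y_n)+\tfrac1{2\lambda}d(x,y_n)^2 .
\]
Taking upper limits, and then the infimum over all such sequences, we arrive at
\[
 f(Sx)+\tfrac1{2\lambda}d(x,Sx)^2\le\limsup_{n\to\infty}f_{n,\lambda}(x)\le f(y)+\tfrac1{2\lambda}d(x,y)^2,\qquad x,y\in\HH .
\]
For $x=x_1$ the first inequality shows that $f$ is proper, so $f\in\Gamma_0(\HH)$. The two inequalities together give $S=J^f_\lambda$ and $f_{n,\lambda}(x_1)\to f_\lambda(x_1)$. Therefore $\rho(f_n,f)\to0$.
\end{proof}

\end{document}
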